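\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cM}{{\mathcal M}}

\begin{document}

\title{Hidden end point constraints and nondegeneracy of the\\ Maximum Principle for sweeping systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard Maximum Principle for sweeping systems with end point constraints holds trivially when the trajectory ends on the boundary of the moving set. We derive necessary conditions for this case. The data are smooth, the velocity sets need not be convex, and the moving set is given by finitely many inequalities with diagonally dominant Gram matrix. At a smooth boundary point or a non-obtuse corner no controllability is assumed. There the dynamics impose a hidden inequality on the end point, this inequality has its own multiplier, and the adjoint arc is integrable but may be unbounded. The conditions are nondegenerate under explicit qualifications and, for semialgebraic data, for all but finitely many values of a scalar perturbation of the dynamics. Other corners are covered under an outward pointing condition. Examples show that the hidden constraint, the unbounded adjoint arc and the exceptional values are all unavoidable.
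\end{abstract}

\noindent{\bf Keywords:} Sweeping systems, optimal control, end point constraints, nondegeneracy.

\section{Introduction}

A sweeping process, in the sense of Moreau \cite{Mo}, describes a point kept inside a moving set by a normal reaction. Maximum Principles for controlled sweeping systems with free end point were obtained, among other places, in \cite{BK}, \cite{AC}, \cite{PFS19} and \cite{ZNS}. De Pinho, Ferreira and Smirnov \cite{PFS} treated end point constraints for a smooth moving set. Their theorem has since been extended to intersections of smooth sets with diagonally dominant Gram matrix \cite{PFS23,NZ}, to nonconvex velocity sets and joint end point constraints \cite{CZ}, and to free end times \cite{BBR}.

We study the problem
$$
(P)\left\{
\begin{array}{l}
\mbox{Minimize }\ \phi(x(0),x(T))+\displaystyle\int_0^TL(t,x(t),u(t))\,dt\\[2mm]
\mbox{over processes $(x,u)$ such that}\\[1mm]
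\qquad \dot x(t)\in f(t,x(t),u(t))-N_{C(t)}(x(t)),\quad u(t)\in U\quad\mbox{a.e. }t\in[0,T],\\[1mm]
\qquad (x(0),x(T))\in C_0\times C_T\subset C(0)\times C(T),
\end{array}\right.
$$
where $T>0$ is fixed, $U\subset\R^d$ and $C(t)=\{x\in\R^n:\psi_i(t,x)\le0,\ i=1,\dots,l\}$.

The first example of \cite{PFS} shows that necessary conditions for $(P)$ may be satisfied by all admissible processes. On the boundary this happens systematically. Suppose that $\psi_i(T,x(T))=0$. Then $\nabla_x\psi_i(T,x(T))$ is normal to $C_T$. Take the cost multiplier, the adjoint arc and the $i$-th measure to be
\begin{equation}\label{trivial}
\lambda=0,\qquad p=0\ \mbox{ on }[0,T[,\qquad p(T)=-\nabla_x\psi_i(T,x(T)),\qquad \eta_i=-\delta_T,
\end{equation}
and let the other measures vanish. These multipliers satisfy \cite[Theorem 4.1]{PFS}, \cite[Theorem 4.1]{PFS23}, \cite[Theorem 2.1]{CZ} and \cite[Theorem 2.1]{BBR}, whether or not the process is optimal. If $l=1$ and terminal contact is required, a different description of the target does not help: any closed set meeting $C(T)$ only on its boundary has $-\nabla_x\psi_1$ as a normal. A related degeneration was noticed in \cite{CM}. We call multipliers \emph{nondegenerate} if
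\begin{equation}\label{nondeg}
\lambda+\int_0^T|p(t)|\,dt>0 .
\end{equation}

The corresponding difficulty for state constraints has a long history; see \cite{FV}, \cite{AA}, \cite{RV}, \cite{PV} and the survey \cite{AK}. It is handled there by assuming an inward pointing condition, or a controllability condition of higher order \cite{KP}. The first order analogue for $(P)$ is an outward pointing condition $m(T,x(T))>0$. For a smooth set,
$$
m(t,x)=\max_{u\in U}\frac{\partial_t\psi_1(t,x)+\ip{\nabla_x\psi_1(t,x)}{f(t,x,u)}}{|\nabla_x\psi_1(t,x)|^2}
$$
is the largest reaction that the control can provoke. We do prove nondegeneracy under this condition. But it cannot be expected to hold generically. A smooth boundary can be reached only where $m\ge0$. So $m(T,x(T))\ge0$ is an end point constraint, although it does not appear in $(P)$, and like any inequality constraint it can be active in a stable way. The instant at which the moving circle in the first example of \cite{PFS} starts to outrun the trajectory is one at which $m=0$.

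Our results hold for smooth data under diagonal dominance, without convexity assumptions.
\begin{itemize}
\item If the optimal trajectory ends at a smooth boundary point or at a non-obtuse corner, a Maximum Principle holds with no pointing condition (Theorem \ref{main}). The hidden constraint has a multiplier $\nu\ge0$, the adjoint arc is in $L^1$, and $\lambda+\int|p|\,dt+\nu>0$. This excludes \eqref{trivial}. At any other corner the theorem holds provided $m>0$, and then $\nu=0$.
\item Condition \eqref{nondeg} holds under each of four explicit qualifications, three of which allow $m=0$ (Corollary \ref{cor}). For semialgebraic data and smooth or non-obtuse end points, it holds for all but finitely many values of a scalar perturbation of $f$, whatever the cost (Theorem \ref{generic}).
\item Without the hidden constraint, the nondegenerate Maximum Principle is false for an open set of problems. The space $L^1$ cannot be replaced by any $L^s$ with $s>1$, and exceptional values do occur (Section 5).
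\end{itemize}
We do not treat obtuse corners with $m\le0$, or data that are only measurable in time.

Several tools come from earlier work. The smoothing of the normal cone and the variation estimate for the adjoint arcs follow \cite{PFS19,PFS23}, and Ekeland's principle is used as in \cite{Cl}. The change of time is due to Dubovitskii and Milyutin (see \cite{Dm}), and the Hamiltonian is used against end point atoms as in \cite{AA,PV}. Multipliers concentrated at single instants are familiar for nonregular mixed constraints \cite{BeC}. Conditions close to our two alternatives at a corner appear, for other purposes, in \cite{BC} and \cite{GMR}. The new steps are these. We penalize the square root of the terminal distance to the corner, we normalize the adjoint arcs in $L^1$, and we identify the mass that concentrates at $T$ as the multiplier of the hidden constraint.

\section{Preliminaries}

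This section fixes the notation and the assumptions, introduces the hidden constraint, and approximates the dynamics.

\medskip
\noindent{\bf Notation}

We write $X=(t,x)$. The gradient in $X$ is $\nabla$, the gradient in $x$ is $\nabla_x$, and $Z_x$ is the $x$-component of $Z\in\R^{1+n}$. Inequalities between vectors and the parts $b^\pm=\max\{\pm b,0\}$ are taken componentwise, and $|b|_1=\sum|b_i|$. The limiting normal cone and subdifferential are $N_S$ and $\partial\phi$; see \cite{Vi}. The letter $K$ and the symbol $O(\cdot)$ stand for constants independent of the approximation parameters. We set
$$
F=(1,f),\qquad R_i=(0,\nabla_x\psi_i),\qquad g_i=\ip{\nabla\psi_i}{F},\qquad G_{ij}=\ip{\nabla_x\psi_i}{\nabla_x\psi_j}.
$$

\begin{definition}
A process $(x,u)$, with $x$ absolutely continuous and $u$ measurable, is admissible if it meets the constraints of $(P)$. An admissible process $(\hat x,\hat u)$ is a local minimizer if it minimizes the cost among the admissible processes with $\|x-\hat x\|_{L^\infty}+\|u-\hat u\|_{L^1}$ sufficiently small.
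\end{definition}

Fix a local minimizer. Put $\hat X=(T,\hat x(T))$, $I(t)=\{i:\psi_i(t,\hat x(t))=0\}$ and $I=I(T)$.

\medskip
\noindent{\bf Assumptions on the data of $(P)$}
\begin{itemize}
\item[A1:] The set $U$ is compact. The functions $f$ and $L$ and their derivatives in $X$ are continuous on $\R^{1+n}\times U$.
\item[A2:] The functions $\psi_i$ are $C^2$ on $\R^{1+n}$. For each $t\in[0,T]$ there are weights $\kappa_i>0$ such that $\sum_{j\in I(t)\setminus\{i\}}\kappa_j|G_{ij}|<\kappa_iG_{ii}$ at $(t,\hat x(t))$ for all $i\in I(t)$.
\item[A3:] The sets $C_0$ and $C_T$ are closed, $\phi$ is locally Lipschitz, and $I\neq\emptyset$.
\end{itemize}

By compactness there are a tube $\{(t,x):t\in[0,T],\ |x-\hat x(t)|\le\varrho\}$, a number $\delta_0>0$ and a partition of $[0,T]$ into finitely many intervals, called cells, with the following property. Each cell has an index set $I'$ and constant weights such that, on the part of the tube over the cell,
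\begin{equation}\label{dd}
\psi_i<0\quad(i\notin I'),\qquad \kappa_iG_{ii}-\sum_{j\in I'\setminus\{i\}}\kappa_j|G_{ij}|\ge\delta_0\quad(i\in I').
\end{equation}
We take the last cell to be $[T_0,T]$, with $T_0>0$ and $I'=I$. The gradients $\nabla_x\psi_i$, $i\in I'$, are linearly independent. So in the tube the sweeping system reads
\begin{equation}\label{sweep}
\dot x=f(t,x,u)-\sum_i\xi_i\nabla_x\psi_i(t,x),\qquad \xi_i\ge0,\quad\psi_i\le0,\quad\xi_i\psi_i=0 .
\end{equation}
Since $\xi_i\frac d{dt}\psi_i=0$ a.e., we have $\sum G_{ij}\xi_i\xi_j=\sum g_i\xi_i$. Hence the reaction $\xi$ is bounded. We denote the reaction of $(\hat x,\hat u)$ by $\hat\xi$.

Without indices, $\psi$, $g$ and $G$ will mean the vectors and the matrix indexed by $I$. Let $\Sigma=\{\theta\in\R^I:\theta\ge0,\ |\theta|_1=1\}$. Where $G$ is invertible, define
$$
w=G^{-1}g,\qquad F_S=F-\sum_{i\in I}w_iR_i,\qquad m(X)=\min_{\theta\in\Sigma}\max_{u\in U}\ip{\theta}{w(X,u)} .
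$$
Thus $w$ is the reaction needed to slide along $\{\psi=0\}$, and $F_S$ is the sliding velocity. By the minimax theorem, $m(X)\ge0$ if and only if the set
$$
\cM(X)=\Big\{\mu\mbox{ a probability measure on }U:\ \int w(X,u)\,d\mu(u)\ge0\Big\}
$$
is nonempty. Our last assumption concerns the end point.
\begin{itemize}
\item[A4:] At least one of the following holds.
\begin{itemize}
\item[(N)] The end point is \emph{non-obtuse}: $G_{ij}(X)\le0$ for all distinct $i,j\in I$ and all $X\in\R^{1+n}$ near $\hat X$ with $\psi(X)=0$.
\item[(O)] The \emph{outward pointing} condition $m(\hat X)>0$.
\end{itemize}
\end{itemize}
Condition (N) is automatic when $I$ has one element, so A4 is no restriction for the smooth sets of \cite{PFS}. It also holds for boxes, and for the constraints $x_i-x_{i+1}+{\rm const}\le0$ of a crowd in a corridor.

\begin{lemma}[the hidden constraint]\label{hidden}
Let a trajectory of the sweeping system end at a point $y$ with active set $I$. Suppose that $G(T,y)$ is invertible and nonpositive off the diagonal. Then $G(T,y)^{-1}$ has nonnegative entries and $m(T,y)\ge0$.
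\end{lemma}

\begin{proof}
If $G\alpha\ge0$ at $(T,y)$, then $0\le\ip{G\alpha}{\alpha^-}\le-\ip{G\alpha^-}{\alpha^-}$, so $\alpha\ge0$. Now let $\theta\in\Sigma$ and $\alpha=G(T,y)^{-1}\theta$. The function $\ip{\alpha}{\psi(t,x(t))}$ is nonpositive and vanishes at $T$. Near $T$ the reaction is bounded, and the derivative of this function is
$$
\ip{\alpha}{g-G\xi}\le\max_{u\in U}\ip{\theta}{w(T,y,u)}+K(T-t).
$$
Hence the maximum cannot be negative.
\end{proof}

The sign condition matters. In a fixed planar wedge with $G_{12}>0$, the constant velocity with $g=(0,1)$ carries a point along a side into the vertex, although $m=w_1<0$.

We need a set of gradients for the min-max function $m$. Let $\theta\in\Sigma$ and let $\mu$ be a probability measure on $U$. We call $(\theta,\mu)$ \emph{balanced at} $X$ if
$$
\max_{u\in U}\ip{\theta}{w(X,u)}=m(X)\qquad\mbox{and}\qquad\int w_i(X,u)\,d\mu=m(X)\ \mbox{ whenever }\theta_i>0 .
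$$
The balanced pairs form a compact set, which contains the saddle points of $\int\ip\theta w\,d\mu$. So
$$
\cG(X)={\rm co}\Big\{\int\sum_{i\in I}\theta_i\nabla w_i(X,u)\,d\mu:\ (\theta,\mu)\mbox{ is balanced at }X\Big\}
$$
is nonempty, compact and convex. When $I$ has one element, $\cG(X)$ is the convex hull of the vectors $\nabla w(X,u)$ over the maximizing $u$. This is Clarke's generalized gradient of $m$.

\medskip
We approximate \eqref{sweep} by the system
\begin{equation}\label{pen}
\dot x=f(t,x,u)-\sum_i\xi_i\nabla_x\psi_i(t,x),\qquad \xi_i=\big(\gamma\psi_i^+(t,x)\big)^2,\qquad x(0)=c\in C_0,
\end{equation}
whose right-hand side is $C^1$ in $X$.

\begin{theorem}\label{approx}
Assume A1--A3. There are $M$ and a neighborhood of $(\hat x(0),\hat u)$ in $C_0\times L^1([0,T];U)$ with the following properties. For $(c,u)$ in this neighborhood and $\gamma$ large, the solution $x_\gamma[c,u]$ of \eqref{pen} exists on $[0,T]$, stays within $\varrho/2$ of $\hat x$, and has $\xi_i\le M$. As $\gamma\to\infty$ it converges, uniformly in $(t,c,u)$, to a solution $x[c,u]$ of \eqref{sweep}. This limit depends continuously on $(c,u)$, and $x[\hat x(0),\hat u]=\hat x$.
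\end{theorem}

\begin{proof}
Consider a solution of \eqref{pen} while it stays in the tube. On a cell put $z=\max_{i\in I'}\xi_i/\kappa_i$. If the maximum is attained at $i$, then \eqref{dd} gives
$$
\frac d{dt}\psi_i=g_i-\sum_jG_{ij}\xi_j\le K-\delta_0z .
$$
So $z$ cannot increase while $z>K/\delta_0$. Since $\xi(0)=0$ and there are finitely many cells, we get $\xi_i\le M$ and $\psi_i\le K/\gamma$.

Let $x^1,x^2$ lie in the tube, each solving either \eqref{sweep} or \eqref{pen} with a parameter at least $\gamma$. Where $\xi_i^1>0$ we have $\psi_i(t,x^1)\ge0$, so Taylor's formula gives
$$
\ip{\nabla_x\psi_i(t,x^1)}{x^2-x^1}\le K/\gamma+K|x^1-x^2|^2 .
$$
The same holds with the arcs interchanged. Let $\varpi$ be a concave modulus of continuity of $f$ over the tube. Gronwall's lemma yields
$$
|x^1(t)-x^2(t)|^2\le K\Big(|x^1(0)-x^2(0)|^2+\int_0^T\varpi(|u^1-u^2|)\,ds+\frac1\gamma\Big).
$$
With $x^2=\hat x$ this confines $x_\gamma[c,u]$ as claimed. It also shows that $x_\gamma[c,u]$ is uniformly Cauchy in $\gamma$, and it gives the last two assertions. A weak-$*$ limit of the functions $\xi_i$ is nonnegative and vanishes where $\psi_i(t,x[c,u](t))<0$. Hence the limit solves \eqref{sweep}.
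\end{proof}

\section{Approximating Family of Optimal Control Problems}

We now build smooth problems whose solutions approach $(\hat x,\hat u)$. Fix any closed set $D$ with
\begin{equation}\label{D}
\hat x(T)\in D\subset C_T\cap\{y:\psi(T,y)=0\}.
\end{equation}
If $C_T$ lies in the face $\{\psi(T,\cdot)=0\}$, one may take $D=C_T$.

We need a metric on controls in which changes of time have a linear cost. Let
$$
{\mathcal Z}=\Big\{z=(z_0,z_1)\in L^1([0,T];\R^{1+d}):\ z_0\ge0,\ z_1\in z_0U\mbox{ a.e.},\ \int_0^Tz_0\,ds=T\Big\},
$$
a closed subset of $L^1$. The map $t_z(s)=\int_0^sz_0$ carries $z_0\,ds$ to Lebesgue measure, and it is injective off a set that is null for $z_0\,ds$. So there is a unique control $u_z$ with $z(s)=z_0(s)\big(1,u_z(t_z(s))\big)$ a.e. For each continuous $v:[0,T]\to\R^d$, the number
$$
\int_0^T|u_z-v|\,dt=\int_0^T|z_1-z_0\,v(t_z)|\,ds
$$
depends continuously on $z$. By density, $z\mapsto u_z$ is continuous into $L^1$.

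Give $C_0\times D\times{\mathcal Z}$ the sum metric $d_W$. Let $W$ be a small closed ball about $\hat\zeta=(\hat x(0),\hat x(T),(1,\hat u))$; it is complete. For $\zeta=(c,y,z)\in W$ and $x=x[c,u_z]$ put
$$
J(\zeta)=\phi(c,y)+\int_0^TL(t,x,u_z)\,dt .
$$
Let $V(x)=\ip{G^{-1}\psi}{\psi}(T,x)$, which is $C^1$ and comparable to $|\psi(T,x)|^2$. For small $\eps>0$ define
$$
\Psi(\zeta)=\Big[\big((J(\zeta)-J(\hat\zeta)+\eps^3)^+\big)^4+\eps^{-4}|x(T)-y|^4+V(x(T))\Big]^{1/4}.
$$
Define $\Psi_\gamma$ in the same way with $x=x_\gamma[c,u_z]$, keeping the constant $J(\hat\zeta)$. These functions are continuous, and $\Psi_\gamma\to\Psi$ uniformly on $W$. Local optimality gives $\Psi>0$ on $W$, while $\Psi(\hat\zeta)=\eps^3$.

\begin{lemma}\label{ekeland}
Let $\eps=\eps_k\downarrow0$. There are $\gamma_k$ and $\zeta_k=(c_k,y_k,z_k)\to\hat\zeta$ such that $\zeta_k$ minimizes $\Psi_{\gamma_k}+2\eps_kd_W(\cdot,\zeta_k)$ on $W$, and $\Phi_k=\Psi_{\gamma_k}(\zeta_k)$ satisfies
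\begin{equation}\label{scales}
0<\Phi_k\le2\eps_k^3,\qquad\gamma_k\ge\Phi_k^{-4}.
\end{equation}
Along a subsequence, $u_k=u_{z_k}\to\hat u$ a.e. and $x_k=x_{\gamma_k}[c_k,u_k]\to\hat x$ uniformly.
\end{lemma}

\begin{proof}
Ekeland's theorem gives $\zeta'$ within $\eps^2$ of $\hat\zeta$ that minimizes $\Psi+\eps d_W(\cdot,\zeta')$, with $0<\Psi(\zeta')\le\eps^3$. Then $\zeta'$ minimizes $\Psi_\gamma+\eps d_W(\cdot,\zeta')$ up to an error that vanishes as $\gamma\to\infty$. A second application and the triangle inequality give points $\zeta^\gamma\to\zeta'$ minimizing $\Psi_\gamma+2\eps d_W(\cdot,\zeta^\gamma)$. Since $\Psi_\gamma(\zeta^\gamma)\to\Psi(\zeta')>0$, any sufficiently large $\gamma$ will do. The convergence follows from Theorem \ref{approx}.
\end{proof}

Put $X_k(t)=(t,x_k(t))$ and $Y_k=(T,y_k)$. Adjoint vectors are written $P=(-h,p)\in\R^{1+n}$, and
$$
H(X,P,\lambda,u,\xi)=\Big\langle P,F(X,u)-\sum_i\xi_iR_i(X)\Big\rangle-\lambda L(X,u).
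$$
The gradient $\nabla H$ is taken with $\xi$ fixed.

\begin{proposition}\label{nco}
For large $k$ there are $\lambda_k\ge0$ and an absolutely continuous $P_k$ satisfying the conditions below. We omit the index $k$ and write
$$
b_i=\ip{p}{\nabla_x\psi_i(X)},\qquad\beta_i=2\gamma^2\psi_i^+(X),\qquad\omega=\frac{|x(T)-y|^2(x(T)-y)}{\eps^4\Phi^3}.
$$
\begin{itemize}
\item[(a)] (nontriviality) $\lambda^{4/3}+(\eps|\omega|)^{4/3}+V(x(T))/\Phi^4=1$.
\item[(b)] (adjoint equation) $\dot P=-\nabla H(X,P,\lambda,u,\xi)+\sum_i\beta_ib_i\nabla\psi_i(X)$.
\item[(c)] (maximization) $|H(X,P,\lambda,u,\xi)|\le K\eps$ a.e., and $H(X,P,\lambda,u',\xi)\le K\eps$ for all $t\in[0,T]$ and $u'\in U$.
\item[(d)] (transversality) $-p(T)=\omega+\nabla_xV(x(T))/(4\Phi^3)$, and $(p(0),\omega)$ lies within $K\eps$ of $\lambda\partial\phi(c,y)+N_{C_0}(c)\times N_D(y)$.
\end{itemize}
\end{proposition}

\begin{proof}
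Take a measurable pair $(v,u):[0,T]\to[\frac12,\frac32]\times U$ with $\int v=T$. Set $z=z_{k,0}\cdot\big(v(1,u)\big)\circ t_{z_k}$ and $\tau(t)=\int_0^tv$. Then $z\in{\mathcal Z}$, $u_z\circ\tau=u$, and
$$
\|z-z_k\|_{L^1}=\int_0^T|v(1,u)-(1,u_k)|\,dt .
$$
The arc $X=(\tau,x_{\gamma_k}[c,u_z]\circ\tau)$ solves $\dot X=v\big(F-\sum\xi_i(X)R_i\big)$ with $\tau(0)=0$ and $\tau(T)=T$. Its running cost is $\int vL(X,u)\,dt$.

Adjoin $y$ and the last two integrals as states. By Lemma \ref{ekeland}, the control $(1,u_k)$ gives a strong local minimizer of a Mayer problem with dynamics $C^1$ in the state, Lipschitz cost and closed end point constraints. We apply the classical Maximum Principle \cite[Theorem 6.2.1]{Vi}. If the cost multiplier were zero, we would have $p(T)=0$ and hence $p\equiv0$. Maximization in $v$ would then give $h\equiv0$, and all multipliers would vanish. So we take the cost multiplier equal to one.

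Since $\Phi_k>0$, the expression defining $\Psi$ is a $C^1$ function of $(J,x(T),y)$ near the minimizer. Let $\lambda_k\ge0$ be its derivative in $J$. Its derivative in $y$ is $-\omega$. This gives (a), (b) and (d). Finally, for a.e. $t$ the pair $(1,u_k(t))$ maximizes
$$
vH(X_k,P_k,\lambda_k,u,\xi_k)-2\eps_k|v(1,u)-(1,u_k(t))| .
$$
Varying $v$ gives the first part of (c). Varying $u$ then gives the second part for a.e. $t$, and by continuity for all $t$.
\end{proof}

\section{Maximum Principle for $(P)$}

In this section we pass to the limit in Proposition \ref{nco}. The usual normalization by $\lambda_k+|p_k(T)|$ may produce \eqref{trivial}. We use instead
$$
N_k=\lambda_k+\int_0^T|p_k|\,dt,\qquad\mbox{and we put}\quad E_k=N_k+\eps_k .
$$
We must show that $N_k$ dominates the errors $\eps_k$, and then find what concentrates at $T$. The index $k$ is omitted in the estimates, and $k$ is large.

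\medskip
\noindent{\bf Estimates on $[0,T]$}

The adjoint equation gives
\begin{equation}\label{energy}
\frac12\frac d{dt}|p|^2+\ip{p}{\nabla_xH}=\sum_i\beta_ib_i^2\ge0,\qquad
\dot b_i=\sum_jG_{ij}\beta_jb_j+O(\lambda+|p|).
\end{equation}
On a cell, the second relation and \eqref{dd} imply
$$
\frac d{dt}\sum_{i\in I'}\kappa_i|b_i|\ge\delta_0\sum_i\beta_i|b_i|-K(\lambda+|p|).
$$
Apply Gronwall's lemma to the first relation in \eqref{energy}, and then integrate this inequality cell by cell. We obtain
\begin{equation}\label{bv}
|p(s)|+\int_0^t\sum_i\beta_i|b_i|\le K(\lambda+|p(t)|),\qquad0\le s\le t\le T .
\end{equation}
The definition of $\Phi$ gives $|x(T)-y|\le\eps\Phi$ and $|\psi(X(T))|\le K\Phi^2$. Hence $|p(T)|\le K/\Phi$. By \eqref{scales} we have $\psi_i^+\le K\Phi^4$. Put
$$
e(t)=\sum_i\xi_i|b_i|=\frac12\sum_i\psi_i^+\beta_i|b_i| .
$$
Using \eqref{bv} with $t=T$, and also averaging it over $t\in[s,T]$, we get
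\begin{equation}\label{size}
|p(s)|\le K\min\Big\{\frac N{T-s},\frac1\Phi\Big\},\qquad\int_0^Te\,dt\le K\Phi^3 .
\end{equation}

\medskip
\noindent{\bf Estimates on $[T_0,T]$}

Here $b$ and $\xi$ are indexed by $I$, and $\psi$ means $\psi(X(t))$. Let $\Pi(X)$ be the projection of $\R^{1+n}$ onto $\{R_i:i\in I\}^\perp$ along the span of the $\nabla\psi_i$, $i\in I$. It is $C^1$ in $X$. In the spirit of Gamkrelidze's form of the adjoint equation, we write
$$
P=Q+\sum_{i\in I}a_i\nabla\psi_i,\qquad Q=\Pi P,\qquad a=G^{-1}b,\qquad q=Q_x .
$$
By \eqref{energy},
\begin{equation}\label{aQ}
\dot a_i=\beta_ib_i+O(\lambda+|p|),\qquad\dot Q=O(\lambda+|p|).
\end{equation}
Proposition \ref{nco}(c) gives $|h|\le K(\lambda+|p|+\eps)$. So both the mean and the variation of $Q$ are $O(E)$. With $r(t)=T-t+\eps\Phi$ and \eqref{size}, we have
\begin{equation}\label{freeze}
|Q|\le KE,\qquad|X(t)-Y|+|\psi|\le Kr,\qquad r|p|\le KE .
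\end{equation}
Since $H=\ip QF+\ip b{w-\xi}-\lambda L$ and $\dot\psi=G(w-\xi)$, Proposition \ref{nco}(c) also gives
\begin{equation}\label{ham}
|\ip a{\dot\psi}|\le KE,\qquad\max_{u'\in U}\ip{b}{w(X,u')}\le KE+e .
\end{equation}

Next we look at $t=T$. As $\psi(Y)=0$, we have $\ip{x(T)-y}{\nabla_x\psi_i}=O(\Phi^2)$. Hence $\ip{\omega}{\nabla_x\psi_i}=O(\Phi/\eps^2)=O(\eps)$. Moreover $\nabla_xV=2\sum(G^{-1}\psi)_i\nabla_x\psi_i+O(\Phi^4)$. So Proposition \ref{nco}(d) gives
\begin{equation}\label{end}
q(T)=-\omega+O(\eps),\qquad b(T)=-\frac{\psi(X(T))}{2\Phi^3}+O(\eps),\qquad|b^-(T)|\le K\eps .
\end{equation}
In particular $\ip{b(T)}{\xi(T)}\le K\eps$, because $\xi_i\psi_i\ge0$. Also $|b(T)|\,|X(T)-Y|\le K\eps$. The maximization condition at $T$ therefore yields
\begin{equation}\label{endham}
\ip{b(T)}{w(Y,u')}+\ip{Q(T)}{F(X(T),u')}-\lambda L(X(T),u')\le K\eps\qquad\mbox{for all }u'\in U .
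\end{equation}

\begin{lemma}\label{sign}
On $[T_0,T]$, the function $\Theta=-\ip a\psi$ satisfies
\begin{equation}\label{virial}
\Big|\Theta(t)-\frac{V(x(T))}{2\Phi^3}\Big|\le KE\,r(t).
\end{equation}
If {\rm(N)} holds, then also $|b^-(t)|\le KE$.
\end{lemma}

\begin{proof}
By \eqref{aQ}--\eqref{ham} and $\beta_i\psi_i=2\xi_i$, we have $|\dot\Theta|\le KE+2e$. By \eqref{end}, $\Theta(T)=V(x(T))/(2\Phi^3)+O(\eps\Phi^2)$. Now \eqref{virial} follows from \eqref{size}, since $\eps\Phi^2+\Phi^3\le K\eps^2\Phi\le KEr$.

Under (N) we have $G_{ij}(Y)\le0$ for $i\ne j$, so $G_{ij}(X(t))\le Kr(t)$. Differentiate $\sum\kappa_ib_i^-$ by means of \eqref{energy}. Use \eqref{dd} for the terms with $b_j<0$, and the bound on $G_{ij}$ for those with $b_j>0$. This gives
$$
\frac d{dt}\sum_i\kappa_ib_i^-\ge-Kr\sum_j\beta_j|b_j|-K(\lambda+|p|).
$$
By Fubini's theorem and \eqref{bv},
$$
\int_{T_0}^Tr\sum_j\beta_j|b_j|\,dt\le K\int_{T_0}^T(\lambda+|p|)\,dt+K\eps\Phi(\lambda+|p(T)|)\le KE .
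$$
Integrating from $t$ to $T$ and using \eqref{end} proves the claim.
\end{proof}

The next lemma is the reason for the exponents in $\Psi$.

\begin{lemma}\label{lower}
Under A4, $\liminf N_k>0$. Under {\rm(O)} we also have $\|p_k\|_{L^\infty}\le KN_k$.
\end{lemma}

\begin{proof}
We have $\lambda\le E$, and $|\omega|\le KE$ by \eqref{freeze} and \eqref{end}. It is enough to prove
\begin{equation}\label{goal}
V(x(T))/\Phi^4\le KE .
\end{equation}
Indeed, Proposition \ref{nco}(a) then gives $1\le K(N+\eps)$.

Assume (O). By \eqref{freeze}, \eqref{end} and \eqref{endham}, $m(Y)|b^+(T)|_1\le KE$. So $|p(T)|\le KE$, and \eqref{bv} gives $\|p\|_{L^\infty}\le KE$. By \eqref{end}, $|\psi(X(T))|\le KE\Phi^3$. Together with $|\psi(X(T))|\le K\Phi^2$, this gives \eqref{goal}.

Assume (N), and let $T-\Phi\le s\le t\le T$. In $\dot\psi(t)=g(X(t),u(t))-G(X(t))\xi(t)$ replace $X(t)$ by $X(s)$. By \eqref{freeze}, \eqref{ham} and the bound on $b^-$,
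$$
\ip{a(s)}{\dot\psi(t)}\le\ip{b(s)}{w(X(s),u(t))-\xi(t)}+KE\le KE+e(s).
$$
Integration over $t\in[s,T]$ gives $\Theta(s)\le K\Phi^2|p(s)|+\Phi(KE+e(s))$. By \eqref{virial},
$$
\frac{V(x(T))}{2\Phi^3}\le K\Phi^2|p(s)|+\Phi\,(KE+e(s)).
$$
Integrate over $s\in[T-\Phi,T]$, divide by $\Phi^2$, and use \eqref{size}. We obtain \eqref{goal}.
\end{proof}

\medskip
\noindent{\bf The limit on $[0,T[$}

Divide $\lambda_k$, $P_k$ and $\omega_k$ by $N_k$, and keep the notation. Now $\lambda_k+\int|p_k|=1$. By Lemma \ref{lower}, errors of order $\eps$ remain of that order, and the upper bounds above hold with $N$ and $E$ replaced by $1$. From \eqref{virial} we retain only
\begin{equation}\label{vir2}
\Theta(t)\le K\tau(t),\qquad\mbox{where }\ \tau(t)=T-t+\Phi .
\end{equation}

Let $S<T$. By \eqref{bv} and \eqref{size}, the arcs $P_k$ are bounded in $BV([0,S])$, and the measures $\beta_ib_i\,dt$ have bounded variation there. By Helly's theorem and a diagonal argument, we may assume the following:
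\begin{itemize}
\item $\lambda_k\to\lambda$, and $P_k\to P$ pointwise on $[0,T[$;
\item the measures $\beta_ib_i\,dt$ converge locally weakly-$*$ on $[0,T[$ to measures $\eta_i$;
\item $e_k\to0$ in $L^1$ and a.e., and $\xi_k$ converges weakly-$*$ in $L^\infty$.
\end{itemize}
By linear independence, the limit of $\xi_k$ is $\hat\xi$. Each $\eta_i$ vanishes on the set where $\psi_i(t,\hat x(t))<0$. Fatou's lemma gives $P\in L^1$. We alter $P$ at countably many points to make it right continuous on $]0,T[$.

Since $P_k\to P$ in $L^1([0,S])$, products of $P_k$ with $\xi_k$ converge weakly there. We may thus pass to the limit in Proposition \ref{nco}(b),(c), in $\xi_ib_i\to0$, and in the integrated first relation of \eqref{energy}. This gives (b), (c) and (d) of Theorem \ref{main} below.

By \eqref{aQ}, $Q_k\to Q=\Pi P$ locally uniformly on $[T_0,T[$, and $|\dot Q|\le K(\lambda+|p|)$. So $Q$ extends to an absolutely continuous function on $[T_0,T]$. But $Q(T)$ need not be the limit of $Q_k(T)$.

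\medskip
\noindent{\bf The limit at $T$}

\begin{lemma}\label{atom}
There are $\nu\ge0$ and $\Gamma\in\cG(\hat X)$ such that $\nu\,m(\hat X)=0$, $\lambda+\int_0^T|p|\,dt+\nu>0$ and, along a subsequence,
$$
Q_k(T)\to Q(T)-\nu\,\Pi(\hat X)\Gamma .
$$
\end{lemma}

\begin{proof}
Under (O) the $p_k$ are uniformly bounded, and we take $\nu=0$. So assume (N). A hat on $G$ or $w$ denotes evaluation at $\hat X$. By \eqref{freeze} and Lemma \ref{sign},
\begin{equation}\label{pb}
|b_k^-|\le K,\qquad|p_k|\le K(1+|b_k^+|_1)\qquad\mbox{on }[T_0,T].
\end{equation}

\emph{Step 1: the concentration measure.} We use a measure of the kind introduced in \cite{DM}. Put $\theta_k=b_k^+/|b_k^+|_1$ where $b_k^+\ne0$. Consider the images of $|b_k^+|_1dt$ under $t\mapsto(t,\theta_k,u_k,\xi_k)$. They are bounded measures on the compact set $[T_0,T]\times\Sigma\times U\times[0,M]^I$. Take a weak-$*$ limit, let $\sigma$ be its part on $\{t=T\}$, and let $\nu$ be the mass of $\sigma$. By \eqref{size} no other instant carries mass. So for every continuous $\Xi$,
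\begin{equation}\label{conc}
\lim_{\delta\downarrow0}\lim_{k\to\infty}\int_{T-\delta}^T\Xi(X_k,\theta_k,u_k,\xi_k)\,|b_k^+|_1\,dt=\int\Xi(\hat X,\theta,u,\xi)\,d\sigma .
\end{equation}
The normalization and \eqref{pb} give $1\le\lambda+\int|p|+K\nu$. From \eqref{ham}, \eqref{pb} and $\int e_k\to0$ we get
\begin{equation}\label{supp}
\max_{u'\in U}\ip\theta{\hat w(u')}\le0,\qquad\ip\theta\xi=0\qquad\sigma\mbox{-a.e.}
\end{equation}
If $\nu>0$, Lemma \ref{hidden} shows that this maximum and $m(\hat X)$ are both zero.

\emph{Step 2: the normal velocity has mean zero.} Fix $i\in I$. Let $\chi$ be a Lipschitz function on $\Sigma$ with compact support in $\{\theta:(\hat G^{-1}\theta)_i>0\}$. We claim that
\begin{equation}\label{mean}
\int\chi(\theta)\,\big(\hat G(\hat w(u)-\xi)\big)_i\,d\sigma=0 .
\end{equation}
We again omit $k$, and constants may now depend on $\chi$. Let $\alpha=G(Y)^{-1}b^+$. The first line of the proof of Lemma \ref{hidden} gives $\alpha\ge0$. By \eqref{freeze} and \eqref{pb}, $|\alpha-a|\le K$. Using \eqref{vir2} and $|\alpha||\psi^+|\le K\Phi^3$, we find
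\begin{equation}\label{prod}
\sum_j\alpha_j|\psi_j|=-\ip\alpha\psi+2\ip\alpha{\psi^+}\le K\tau .
\end{equation}
Put $Z=|b^+|_1\chi(\theta)$, with $Z=0$ when $b^+=0$, and put $A(t)=1+\int_{T_0}^t|\dot b|$. By \eqref{energy}, \eqref{bv}, \eqref{size} and \eqref{pb},
$$
A\le K(1+|b^+|_1)\le K/\tau .
$$
Since $Z$ is a Lipschitz function of $b$, we have $|\dot Z|\le K\dot A$. Also $\dot Z=0$ a.e. on $\{Z=0\}$. Where $Z\neq0$, the choice of $\chi$ gives $|b^+|_1\le K\alpha_i$ for large $k$. There \eqref{prod} and $|\psi|\le K\tau$ imply $(1+|b^+|_1)|\psi_i|\le K\tau$. Hence, on $[T_0,T]$,
$$
|Z\psi_i|\le K\tau,\qquad|\dot Z\psi_i|\le K\tau\frac{\dot A}A\le K\sqrt\tau\,\frac{\dot A}{A^{3/2}}\quad\mbox{a.e.}
$$
As $\int\dot AA^{-3/2}\le2$, integration by parts gives $\big|\int_{T-\delta}^TZ\dot\psi_i\,dt\big|\le K\sqrt{\delta+\Phi}$. Since $\dot\psi=G(w-\xi)$, the claim follows from \eqref{conc}.

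\emph{Step 3: balanced pairs.} Suppose that $\nu>0$. Disintegrate $\sigma$ with respect to $\theta$ into probability measures $\sigma_\theta$ in $(u,\xi)$, and let $\mu_\theta$ be the $u$-marginal of $\sigma_\theta$. Put $I_\theta=\{j:(\hat G^{-1}\theta)_j>0\}$. For $i\notin I_\theta$,
$$
0\le\theta_i=\sum_{j\in I_\theta}\hat G_{ij}(\hat G^{-1}\theta)_j\le0 .
$$
Therefore
\begin{equation}\label{block}
\theta_i=0\quad\mbox{and}\quad\hat G_{ij}=0\qquad\mbox{for }i\notin I_\theta,\ j\in I_\theta .
\end{equation}
By \eqref{mean}, for almost every $\theta$ the components in $I_\theta$ of $\hat G\int(\hat w-\xi)\,d\sigma_\theta$ vanish. The block of $\hat G$ indexed by $I_\theta$ is invertible, so \eqref{block} gives
\begin{equation}\label{bal}
\int(\hat w_i(u)-\xi_i)\,d\sigma_\theta=0\qquad\mbox{for }i\in I_\theta .
\end{equation}
If $\theta_i>0$, then $i\in I_\theta$, and $\xi_i=0$ $\sigma_\theta$-a.e. by \eqref{supp}. Thus $\int\hat w_i\,d\mu_\theta=0=m(\hat X)$, and $(\theta,\mu_\theta)$ is balanced. It follows that
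$$
\int\sum_i\theta_i\nabla w_i(\hat X,u)\,d\sigma=\nu\Gamma\qquad\mbox{for some }\Gamma\in\cG(\hat X).
$$
If $\nu=0$, this identity holds with any $\Gamma\in\cG(\hat X)$.

\emph{Step 4: the jump.} Differentiate $Q=\Pi Q$ and $Q=P-\sum a_j\nabla\psi_j$, and use the adjoint equation. The projection removes every multiple of the $\nabla\psi_j$. With $\xi$ fixed under the gradient, we obtain
\begin{align*}
\dot Q&=-\Pi\sum_ja_j\nabla\Big\langle\nabla\psi_j,F-\sum_i\xi_iR_i\Big\rangle+O(\lambda+|Q|)\\
&=-\Pi\Big[\sum_ib_i\nabla w_i+\sum_{i,j}(G^{-1}b)_j(w_i-\xi_i)\nabla G_{ij}\Big]+O(1).
\end{align*}
By \eqref{pb} we may replace $b$ by $b^+$. Integrate over $[T-\delta,T]$ and apply \eqref{conc}:
$$
\lim_kQ_k(T)=Q(T)-\nu\,\Pi(\hat X)\Gamma-\sum_{i,j}\int(\hat G^{-1}\theta)_j(\hat w_i-\xi_i)\,(\Pi\nabla G_{ij})(\hat X)\,d\sigma .
$$
We show that the last sum vanishes. For fixed $\theta$ only the indices $j\in I_\theta$ contribute. If $i\in I_\theta$, the term has zero $\sigma_\theta$-mean by \eqref{bal}. If $i\notin I_\theta$, then $\hat G_{ij}=0$. By (N), $G_{ij}$ then has a local maximum at $\hat X$ on the manifold $\{\psi=0\}$. So $\nabla G_{ij}(\hat X)$ is a combination of the gradients of the active constraints, and $\Pi$ annihilates it.
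\end{proof}

It remains to treat the end point conditions. By \eqref{end} and Lemma \ref{atom}, $\omega_k\to-q(T)+\nu(\Pi\Gamma)_x$. So we may take limits in the inclusion of Proposition \ref{nco}(d). By \eqref{D}, the cone $N_D(\hat x(T))$ is invariant under adding combinations of the $\nabla_x\psi_i(\hat X)$, $i\in I$. Hence $(\Pi\Gamma)_x$ may be replaced by $\Gamma_x$.

Suppose finally that $m(T,\cdot)\ge0$ on $D$ near $\hat x(T)$. Choose $\mu_k\in\cM(Y_k)$ and integrate \eqref{endham} against it. By \eqref{end}, the first term is at least $-K\eps_k$. A subsequence of $\mu_k$ converges to some $\mu\in\cM(\hat X)$. We pass to the limit using Lemma \ref{atom} and the identity $\ip{\Pi Z}F=\ip Z{F_S}$, valid for all $Z\in\R^{1+n}$. If $D=\{\hat x(T)\}$, then $Y_k=\hat X$ and $\mu_k$ may be any fixed element of $\cM(\hat X)$.

We have proved the following theorem.

\begin{theorem}\label{main}
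Let $(\hat x,\hat u)$ be a local minimizer of $(P)$ with reaction $\hat\xi$. Assume A1--A4, and let $D$ be a closed set satisfying \eqref{D}. Then there are numbers $\lambda,\nu\ge0$, a vector $\Gamma\in\cG(\hat X)$, an arc
$$
P=(-h,p)\in L^1([0,T];\R^{1+n})\cap BV_{\rm loc}([0,T[;\R^{1+n}),
$$
and locally finite signed measures $\eta_i$ on $[0,T[$, supported in $\{t:\psi_i(t,\hat x(t))=0\}$, with the following properties. The tangential part $Q(t)=\Pi(t,\hat x(t))P(t)$ extends to an absolutely continuous function on $[T_0,T]$. With $q=Q_x$,
\begin{itemize}
\item[(a)] $\lambda+\displaystyle\int_0^T|p|\,dt+\nu>0$;
\item[(b)] $dP=-\nabla\hat H\,dt+\sum_i\nabla\psi_i(t,\hat x(t))\,d\eta_i$ on $[0,T[$, where $\nabla\hat H$ is $\nabla H$ evaluated at $\big((t,\hat x(t)),P(t),\lambda,\hat u(t),\hat\xi(t)\big)$;
\item[(c)] $\hat\xi_i(t)\ip{p(t)}{\nabla_x\psi_i(t,\hat x(t))}=0$ a.e. for every $i$, and $|p(t)|^2+2\int_0^t\ip p{\nabla_x\hat H}\,ds$ is nondecreasing on $[0,T[$;
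\item[(d)] for a.e. $t$, the control $\hat u(t)$ maximizes $\ip{p(t)}{f(t,\hat x(t),u)}-\lambda L(t,\hat x(t),u)$ over $u\in U$, and the maximum equals $h(t)$;
\item[(e)] $m(\hat X)\ge0$, $\ \nu\,m(\hat X)=0$, and
$$
\big(p(0),\,-q(T)+\nu\Gamma_x\big)\in\lambda\,\partial\phi(\hat x(0),\hat x(T))+N_{C_0}(\hat x(0))\times N_D(\hat x(T));
$$
\item[(f)] if $m(T,\cdot)\ge0$ on $D$ near $\hat x(T)$, then
$$
\int\big[\ip{Q(T)-\nu\Gamma}{F_S(\hat X,u)}-\lambda L(\hat X,u)\big]\,d\mu(u)\le0
$$
for some $\mu\in\cM(\hat X)$. If $D=\{\hat x(T)\}$, this holds for every $\mu\in\cM(\hat X)$.
\end{itemize}
Under {\rm(O)}, $\nu=0$, the arc $P$ has bounded variation on $[0,T[$, and the measures $\eta_i$ are finite.
\end{theorem}

Condition (e) is the tangential transversality condition for $(P)$ with the constraint $m(T,x(T))\ge0$ added. The limit of \eqref{bv} gives $|p(s)|\le K(\lambda+|p(t)|)$ for $s\le t<T$. So \eqref{nondeg} implies that $\lambda+|p(t)|$ is bounded away from zero on a whole interval before $T$.

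We now give conditions for \eqref{nondeg}. Let ${\mathcal V}=\{\int F_S(\hat X,u)\,d\mu:\mu\in\cM(\hat X)\}$ be the set of feasible sliding velocities at the end point.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, any multipliers as in that theorem satisfy \eqref{nondeg} in each of the following cases:
\begin{itemize}
\item[{\rm(Q1)}] $m(\hat X)>0$;
\item[{\rm(Q2)}] $\Gamma_x\notin N_D(\hat x(T))$ for all $\Gamma\in\cG(\hat X)$;
\item[{\rm(Q3)}] $D=\{\hat x(T)\}$, and for each $\Gamma\in\cG(\hat X)$ there is $v\in{\mathcal V}$ with $\ip\Gamma v<0$;
\item[{\rm(Q4)}] $m(T,\cdot)\ge0$ on $D$ near $\hat x(T)$, and $\ip\Gamma v<0$ for all $\Gamma\in\cG(\hat X)$ and $v\in{\mathcal V}$.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that $\lambda=0$ and $p=0$ a.e. Then $h=0$ a.e. by (d), so $Q(T)=0$. By (a), $\nu>0$. Now (e) gives $m(\hat X)=0$ and $\Gamma_x\in N_D(\hat x(T))$, which contradicts (Q1) and (Q2). Condition (f) contradicts (Q3) and (Q4).
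\end{proof}

Condition (Q2) says that the hidden constraint is transversal to the target. Conditions (Q3) and (Q4) say that $m$ decreases along the sliding motion, so that the boundary is about to outrun the trajectory.

Unlike (Q1) alone, the alternative ``(Q1) or (Q2)'' is generic.

\begin{theorem}\label{generic}
Let $f$, $\psi_1,\dots,\psi_l$, $U$ and $C_T$ be semialgebraic, or definable in one o-minimal structure. Fix a nonempty index set $I$, and put
$$
D=C_T\cap\{y:\psi_i(T,y)=0,\ i\in I\},\qquad f_c=f+c\sum_{i\in I}\nabla_x\psi_i\quad(c\in\R).
$$
There is a finite set $\Lambda\subset\R$, independent of $\phi$, $L$ and $C_0$, with the following property. Let $c\notin\Lambda$. Let $(\hat x,\hat u)$ be a local minimizer of $(P)$ with $f_c$ in place of $f$, which has terminal active set $I$ and satisfies A1--A3 and {\rm(N)}. Then Theorem \ref{main} holds with nondegenerate multipliers.
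\end{theorem}

\begin{proof}
Passing from $f$ to $f_c$ adds $c$ to $m$ and to each $w_i$. It changes neither the balanced pairs nor $\cG$. Let $B$ be the set of $y\in D$ such that $G(T,y)$ is invertible and $\Gamma_x\in N_D(y)$ for some $\Gamma\in\cG(T,y)$. Put $\Lambda=-m(T,B)$, with $m$ computed from $f$. If $c\notin\Lambda$, Lemma \ref{hidden} shows that (Q1) or (Q2) holds. It remains to prove that $m(T,B)$ is finite.

We use three standard facts on definable sets \cite{vdD}. Definable selections exist, definable curves are piecewise $C^1$, and definable sets have finite definable Whitney stratifications. By Carath\'eodory's theorem, the measures and convex combinations defining $\cG$ may be taken with a bounded number of terms. So $B$ is definable.

Suppose that $m(T,B)$ is infinite. Then it contains an interval. For $s$ in this interval choose definably a point $y(s)\in B$ with $m(T,y(s))=s$, a corresponding vector $\Gamma(s)$, and the finitely many balanced pairs representing $\Gamma(s)$. After shrinking the interval, $y$ is a $C^1$ curve in one stratum of a Whitney stratification of $D$. We may also assume that in each pair $(\theta(s),\mu_s)$ the curve $\theta$ is $C^1$ and has constant support.

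For such a pair and a fixed $s_0$, the function
$$
s\mapsto\int\ip{\theta(s)}{w(T,y(s),u)}\,d\mu_{s_0}(u)-s
$$
is nonpositive and vanishes at $s_0$. So its derivative at $s_0$ is zero. By balance, the term containing $\theta'$ equals $s_0\sum\theta_i'(s_0)=0$. Taking the convex combination over the pairs, we get $\ip{\Gamma_x(s_0)}{y'(s_0)}=1$.

On the other hand, a Fr\'echet normal to $D$ is orthogonal to the stratum through its base point. By Whitney's condition (a), the same is true of limiting normals; this is the projection formula of \cite{BDLS}. Hence $\ip{\Gamma_x(s_0)}{y'(s_0)}=0$, a contradiction.
\end{proof}

\section{Examples}

We give three examples, all with $l=1$. The first shows that the hidden constraint is needed, in a stable way. The second shows that $L^1$ is the best Lebesgue class for the adjoint arc. The third shows that the set $\Lambda$ can be nonempty.

\begin{example}
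We use the moving disc and the dynamics of the first example of \cite{PFS}, with different end point data. Let $\rho(t)=(1-2t)^2+\frac14$ and $C(t)=\{x\in\R^2:|x|\le\rho(t)\}$, with $\psi=|x|-\rho(t)$ near the boundary. Take
$$
f=(u,0),\quad U=[-\tfrac14,1],\quad T=\tfrac9{16},\quad C_0=C(0),\quad C_T=D=\partial C(T),
$$
and minimize $x_1(T)$. In terms of the polar angle $\vartheta$ we have $w=u\cos\vartheta-\dot\rho(t)$, and $\dot\rho(T)=\frac12$. So the hidden constraint is $\cos\vartheta(T)\ge\frac12$, and the cost is at least $\rho(T)/2$.

Put $\hat u=1$ and $|\hat x|=\rho$, and solve $\dot\vartheta=-\sin\vartheta/\rho$ backwards from $\vartheta(T)=\pi/3$. The reaction $\hat\xi=\cos\vartheta-\dot\rho$ vanishes at $T$ and has derivative $\sin^2\vartheta/\rho-8\le-4$. Thus $\hat\xi>0$ on $[0,T[$, and the process is admissible and optimal.

By (c), $p$ is tangential a.e. By (b), its tangential part solves a homogeneous linear equation, and by (e) it vanishes at $t=0$. Hence $p=0$ on $]0,T[$. The terminal part of (e) now reads
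$$
\nu=\lambda\rho(T).
$$
Condition (Q2) holds, and so does Theorem \ref{main} with $\lambda=1$. If the term with $\nu$ is omitted, then $\lambda=0$. The theorems of \cite{PFS23,CZ,BBR} contain the same adjoint equation for $p$ and the same slackness condition. So for this problem they admit \emph{only} degenerate multipliers.

This behavior is stable. Perturb $\psi$ slightly in $C^2$, and the terminal cost slightly in $C^1$. Let $f=f_0+uf_1$, with $(f_0,f_1)$ close in $C^1$ to $(0,(1,0))$. Keep $C_0=C(0)$ and $C_T=\partial C(T)$. The set $\{m\ge0\}\cap C_T$ is an arc close to $\{|\vartheta|\le\pi/3\}$. The cost attains its minimum over this arc at one of the ends, where its tangential derivative is nonzero. The derivative of $w(\cdot,1)$ along the sliding motion is still negative. The argument above therefore applies unchanged to the sliding trajectory that arrives at that end.
\end{example}

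\begin{example}
Let $n=1$, $\psi=x$, $T=1$, $U=[-2,2]$ and $C_0=C_T=\{0\}$. Fix $s>1$, and take $f=1-t-|u|^s$, $\phi=0$ and $L=-u$. The process $\hat x=0$, $\hat u=(1-t)^{1/s}$ is admissible. Every admissible process satisfies
$$
\int_t^1(|u|^s-\hat u^s)\,dt'=x(t)-\int_t^1\xi\,dt'\le0\qquad\mbox{for all }t .
$$
The function $p_0=\frac1s(1-t)^{1/s-1}$ is positive, increasing and integrable. Convexity gives $u-\hat u\le p_0(|u|^s-\hat u^s)$. Write $p_0(t)=p_0(0)+\int_0^tdp_0$ and use Fubini's theorem. We get $\int(u-\hat u)\le0$, so the process is optimal.

Here $m=1-t$, so (Q1) fails and (Q3) holds. Condition (d) forces $p=\lambda p_0$. Thus every nondegenerate multiplier has an unbounded adjoint arc and an infinite measure. Moreover, $p_0\notin L^{s/(s-1)}$, and this exponent tends to $1$ as $s\to\infty$.
\end{example}

\begin{example}
Let $n=3$, $\psi=x_1$, $T=1$, $U=[-1,1]^2$, $C_0=C(0)$ and $C_T=\{0\}$. Take $\phi=0$, $L=-u_2^2$ and
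$$
f=(x_2-u_1^2,\ x_3+2u_1u_2,\ -u_2^2).
$$
Along an admissible process, for every $k>0$,
$$
\frac d{dt}\big[e^{kt}(k^2x_1-kx_2+x_3)\big]=e^{kt}\big[k^3x_1-k^2\xi-(ku_1+u_2)^2\big].
$$
Since $x(1)=0$, it follows that $\int_0^1e^{kt}(ku_1+u_2)^2dt=O(k^2)$ as $k\to\infty$. So $ku_1+u_2\to0$ in $L^2([t_0,1])$ for each $t_0>0$. This forces $u_1=0$, and then $u_2=0$. Hence the process $\hat x=0$, $\hat u=0$ is optimal.

We use only (b), (d) and the condition at $t=0$, with no restriction on the growth of $p$ near $T$. We have $\dot p_2=-p_1$, $\dot p_3=-p_2$ and $p_2(0)=p_3(0)=0$. The quadratic form
$$
p_1u_1^2-2p_2u_1u_2+(p_3-\lambda)u_2^2
$$
must be nonnegative for a.e. $t$. So $p_3\ge\lambda$, and therefore $\lambda=0$. Then $p_3\ddot p_3\ge\dot p_3^2$ a.e., so $\log p_3$ is convex on each component of $\{p_3>0\}$. A convex function cannot tend to $-\infty$ at the left end of such a component. Thus $p_3\equiv0$, and $p=0$ a.e.

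So this autonomous polynomial problem has no nondegenerate multiplier, even with an unbounded adjoint arc. The number $\nu$ cannot be removed from Theorem \ref{main}(a) without some qualification, and $c=0$ is an exceptional value in Theorem \ref{generic}.
\end{example}

\end{document}
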